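# Minimax Rates for Federated Learning When Every Client Has Its Own Fat Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradients in federated learning (FL) can have power-law tails and infinite variance. Existing guarantees, beginning with the FAT-Clipping algorithms of Yang, Qiu and Liu, replace the power law by a bound on the $\alpha$-th moment. The resulting optimal rates depend only on the product $mKT$ of the numbers of clients, local steps and communication rounds. We determine how far these rates improve when the power law is kept. In our model, each client's gradients are Pareto beyond a known radius, with unknown mass, unknown skew and an unknown index in $[\alpha,\beta]$. We give upper and lower bounds that match up to logarithms. They involve an exponent $\theta\in(1-1/\alpha,1/2)$ defined by a ratio of elliptic integrals. When the radius equals the noise scale, the optimal rate is $(mKT)^{-1}+(m^{\theta}KT)^{-2}$ for strongly convex objectives. For the squared gradient norm of nonconvex objectives, it is $(mKT)^{-1/2}+(m^{\theta}KT)^{-2/3}$. Both rates improve polynomially on clipping without any symmetry assumption. They also show that linear speedup in $m$ eventually fails for optimal algorithms, even with unlimited communication.

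## 1 Introduction

In federated learning (FL), $m$ clients train a shared model over $T$ communication rounds, each computing $K$ stochastic gradients per round. A central goal is *linear speedup*, meaning that the number of rounds needed for a given accuracy scales as $1/(mK)$. Yang, Qiu and Liu [1] observed that gradient noise in FL can be *fat-tailed*: its density decays as a power law and its variance is infinite. They obtained linear speedup under such noise by clipping every stochastic gradient. Their rates match lower bounds inherited from centralized optimization [2].

However, those lower bounds concern all distributions with a bounded $\alpha$-th moment. The hard instances hide an atom at a radius that grows with $mKT$. A power law is more informative, since the part that has been observed predicts the part that has not. In FL this prediction is difficult. The tail index measured in [1] changes with the way the data are split, so there is little reason to expect one index for all clients. A client may also see too few large gradients to fit its own tail. This raises two questions: *1) How much faster than clipping can an algorithm be when each client has its own power law? 2) Does linear speedup survive?* We answer both. Our contributions are as follows:

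- We propose FedCaR (**fed**erated **c**lipping **a**nd **r**escaling), in which each client multiplies its clipped gradients by one locally computed scalar. It improves polynomially on the rates of [1] once the clients collectively observe the power-law region.

- We prove lower bounds for all randomized algorithms that match these rates up to logarithms, for strongly convex and for nonconvex objectives. There are four regimes, and the rates of [1] form the first.

- In the third regime, the speedup from $m$ clients scales as $m^{\theta}<\sqrt m$. Any nontrivial interval of tail indices causes this loss, and it disappears when the clients share one unknown index.

**Table 1.** Rates for $f(\mathbf x)-f^*$ and $\|\nabla f(\mathbf x)\|^2$ when the noise terms dominate, omitting logarithms and problem constants. The first two rows assume a bounded $\alpha$-th moment. The last two assume Definition 1 with $\Lambda=G$.

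| Method | Strongly convex | Nonconvex |
|---|---|---|
| FAT-Clipping-PR [1] | $(mT)^{\frac{2-2\alpha}{\alpha}}K^{\frac2\alpha}$ | $(mT)^{\frac{2-2\alpha}{3\alpha-2}}K^{\frac{4-2\alpha}{3\alpha-2}}$ |
| FAT-Clipping-PI [1] | $(mKT)^{\frac{2-2\alpha}{\alpha}}$ | $(mKT)^{\frac{2-2\alpha}{3\alpha-2}}$ |
| **FedCaR** | $(mKT)^{-1}+(m^\theta KT)^{-2}$ | $(mKT)^{-\frac12}+(m^\theta KT)^{-\frac23}$ |
| **Lower bound** | $(mKT)^{-1}+(m^\theta KT)^{-2}$ | $(mKT)^{-\frac12}+(m^\theta KT)^{-\frac23}$ |

Section 2 reviews related work, and Section 3 introduces the noise model. Section 4 states the algorithm and the bounds, and Section 5 concludes. All proofs are in the appendix.

## 2 Related work

**1) Clipping in Centralized and Federated Learning:** Zhang et al. [2] found the optimal centralized rates under a bounded $\alpha$-th moment, and [1] extended them to FL. Later work treats further distributed methods [3] and decentralized networks [4] under moment assumptions. Nekrasova et al. [5] replace the moment by a tail bound, which admits Pareto noise. For smooth convex problems and $\alpha<2$, they show that the optimal exponent is unchanged.

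**2) Faster Rates from Structured Noise:** Better rates are known for symmetric or nearly symmetric noise [6, 7, 8]. Our tails may be entirely one-sided. Estimating an infinite-variance mean by extrapolating a fitted tail goes back to Peng [9] and Johansson [10]. Fithian and Wager [11] borrow strength from a second population with the same index. These estimators rely on a single tail index, whereas we face $m$ of them.

**3) Proof Techniques:** Learning from many populations with few samples each is studied in [12]. Polyanskiy and Wu [13] derive rates for functionals of mixtures from extremal problems for analytic functions. Brown and Grabovsky [14] find an arcsine exponent for extrapolating mixtures of exponentials. Our Lemmas 1–3 are in this tradition, and Lemma 6 uses the method of two priors [15]. The nonconvex instance adapts the chain construction of Carmon et al. [16] and the smooth cutoff of Arjevani et al. [17].

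## 3 Client-specific power laws in federated learning

**1) Problem Statement:** We minimize $f=\frac1m\sum_{i=1}^m f_i$ over a closed convex set $\mathcal X\subseteq\mathbb R^d$. When client $i$ queries $\mathbf x\in\mathcal X$, it receives only $\nabla f_i(\mathbf x,\xi)$, computed from a fresh independent sample $\xi$. Each client makes $KT$ queries in sequence. In the nonconvex case $\mathcal X=\mathbb R^d$. The strongly convex case needs a constraint, because bounded gradients and strong convexity cannot both hold on all of $\mathbb R^d$.

**2) The Noise Model:** Fix known parameters $1<\alpha<2$, $\alpha<\beta<\infty$ and $0<G\le\Lambda$. The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $\alpha$ and $\beta$.

**Definition 1.** A random vector $g$ is *admissible* if:

(a) $\mathbb P(\|g\|>t)\le (G/t)^\alpha$ for all $t>0$.

(b) Either $\|g\|\le\Lambda$ almost surely, or the following holds for some $a\in[\alpha,\beta]$. Given $\|g\|>\Lambda$, the norm is independent of the direction and has density $a\Lambda^a t^{-a-1}$ on $(\Lambda,\infty)$.

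By Markov's inequality, the moment assumption of [1] implies (a). Condition (b) is an exact form of the power-law description in [1], and $\Lambda$ bounds the radius at which it begins. For example, multiply any random vector of norm at most $G$ by an independent Pareto weight on $[1,\infty)$ with index $a\in[\alpha,\beta]$. The product is admissible with $\Lambda=G$.

**3) The Impact of Heterogeneous Tails:** Put $\nu=\alpha/(2\beta-\alpha)$, and define

$$
I(w)=\int_0^w\frac{dv}{\sqrt{(1-v^2)(1-\nu^2v^2)}},\qquad
\theta=\frac12\left(1-\frac{I(2/\alpha-1)}{I(1)}\right).
$$

Since $I$ is increasing and strictly convex on $[0,1]$, we have $1-1/\alpha<\theta<1/2$.

Suppose that every client draws $b$ gradients at one point. Let

$$
p=(G/\Lambda)^\alpha,\qquad \rho=bp,\qquad \bar\rho=\min\{\rho,1\}.
$$

Thus $\rho$ bounds the expected number of gradients beyond $\Lambda$ at one client. We will show that, up to a logarithm, the best mean squared error for estimating $\nabla f$ is

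$$
\mathcal R(m,b)=(\Lambda p)^2\times
\begin{cases}
(m\rho)^{-(2-2/\alpha)}, & \rho\le 1/m &\text{(I)},\\
(m\rho)^{-2\theta}, & 1/m\le\rho\le1 &\text{(II)},\\
m^{-2\theta}\rho^{-2}, & 1\le\rho\le m^{1-2\theta} &\text{(III)},\\
(m\rho)^{-1}, & \rho\ge m^{1-2\theta} &\text{(IV)}.
\end{cases}
$$

The function $\mathcal R$ is continuous and decreasing in each argument, and $b^2\mathcal R(m,b)$ is nondecreasing in $b$.

In regime I the power law is essentially unobserved, and $\mathcal R=G^2(mb)^{2/\alpha-2}$ is the clipping rate. In regime II the clients observe it collectively but not individually. In regime III the hardest clients are those whose tail mass is small enough that they still cannot fit it. Regime IV has the finite-variance dependence on $mb$.

The indices reported for CIFAR-10 in [1] are below $1.15$. For the illustrative interval $[\alpha,\beta]=[1.1,1.15]$, the clipping exponent is $2-2/\alpha\approx0.18$, whereas $2\theta\approx0.53$. A common index would give the exponent $1$.

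## 4 The FedCaR algorithm and its optimality

### 4.1 The FedCaR algorithm

Given that it exceeds $\Lambda$, an admissible gradient has mean norm $\Lambda M_a$, where $M_a=a/(a-1)$. A client that knew $a$ could therefore remove its clipping bias by multiplying the clipped gradients by $M_a$. FedCaR uses an estimate of $M_a$ with very small bias, since averaging over clients reduces only the variance.

Suppose that $J\ge1$ of a client's gradients exceed $\Lambda$. Let $s_1,\dots,s_J$ be their values of $\ln(\|g\|/\Lambda)$, in order of arrival. Set $r=\lfloor (J-1)\ln\alpha\rfloor$, $U_0=1$, and

$$
U_k=\frac{(s_2+\dots+s_J)^k}{(J-1)J\cdots(J+k-2)}\quad(1\le k\le r),\qquad
\Psi=\sum_{k=0}^{r-1}U_k+U_r\,\psi_N(s_1). \tag{1}
$$

Here $\psi_N$ is a fixed scalar function, specified by its Laplace transform in Lemma 2. If $J=0$, set $\Psi=1$.

**Algorithm 1 (FedCaR).** Choose $\mathbf x_1\in\mathcal X$ and stage lengths $T_1,\dots,T_S$ with sum at most $T$. For $t=1,\dots,S$:

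1. Over $T_t$ rounds, each client $i$ draws $b=KT_t$ gradients $g_1,\dots,g_b$ at $\mathbf x_t$. Let $\rho=bp$.
2. If $m\rho\le1$, the client clips them to norm $G(mb)^{1/\alpha}$ and sends their average $h_i$.
3. Otherwise, it computes (1) with $N=m\bar\rho$ and sends
$$
h_i=\frac1b\bigg(\sum_{\|g_k\|\le\Lambda}g_k+\Psi\sum_{\|g_k\|>\Lambda}\frac{\Lambda g_k}{\|g_k\|}\bigg).
$$
4. The server sets $\mathbf x_{t+1}=\mathrm{Proj}_{\mathcal X}\big(\mathbf x_t-\frac1{2Lm}\sum_i h_i\big)$.

Taking $\Psi=1$ in Step 3 would give per-iteration clipping at level $\Lambda$.

### 4.2 Convergence analysis and lower bounds

**Assumption 1 (Smoothness).** Each $f_i$ is differentiable, and $\nabla f$ is $L$-Lipschitz on $\mathcal X$.

**Assumption 2 (Unbiasedness).** $\mathbb E\nabla f_i(\mathbf x,\xi)=\nabla f_i(\mathbf x)$ for all $i$ and $\mathbf x\in\mathcal X$.

**Assumption 3 (Client-Specific Power Laws).** $\nabla f_i(\mathbf x,\xi)$ is admissible for all $i$ and $\mathbf x\in\mathcal X$. Its index, tail mass and distribution of directions are unknown and may depend on $i$ and $\mathbf x$.

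Write $f^*=\inf_{\mathcal X}f$, and let $\Delta\ge f(\mathbf x_1)-f^*$.

**1) Convergence Rates of FedCaR:**

**Theorem 1** (Strongly Convex Case). *Let Assumptions 1–3 hold, let $f$ be $\mu$-strongly convex, and let $T\ge2$. Set $\kappa=L/\mu$, $q=(1-\frac1{3\kappa})^{1/3}$, $S=\lfloor T/2\rfloor$ and $T_t=\lceil \frac T2(1-q)q^{S-t}\rceil$. Then*

$$
\mathbb E f(\mathbf x_{S+1})-f^*\le \Delta e^{-S/(3\kappa)}+\frac{C\kappa^2}{\mu}\,\mathcal R(m,KT).
$$

**Theorem 2** (Nonconvex Case). *Let Assumptions 1–3 hold with $\mathcal X=\mathbb R^d$, and let $b\le KT$ be a positive multiple of $K$. Set $T_t=b/K$ and $S=\lfloor KT/b\rfloor$. If $\hat{\mathbf x}$ is uniform on $\mathbf x_1,\dots,\mathbf x_S$, then*

$$
\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le \frac{12L\Delta b}{KT}+C\,\mathcal R(m,b).
$$

**Remark 1.** Suppose that at each point all clients share one unknown index. The server can then compute a single $\Psi$ from the pooled values $s_k$, and the formula of regime IV holds whenever $m\rho\ge1$. Regimes II and III are therefore due to heterogeneity of the indices.

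**2) Lower Bounds:** The next two theorems apply to all randomized algorithms, even those that communicate after every local query. The output is denoted by $\hat{\mathbf x}$.

**Theorem 3** (Lower Bound in the Strongly Convex Case). *Let $0<\mu\le L$ and $\bar\rho=\min\{KTp,1\}$. For every algorithm there is a one-dimensional instance satisfying Assumptions 1–3 on which*

$$
\mathbb E f(\hat{\mathbf x})-f^*\ge\frac{c\,\mathcal R(m,KT)}{\mu\,(1+\bar\rho\ln m)^{1-2\theta}}.
$$

*Every $f_i$ is a quadratic with second derivative $\mu$, and the tails do not depend on $\mathbf x$.*

**Theorem 4** (Lower Bound in the Nonconvex Case). *Let $G^2\ge L\Delta$ and $m\ge C\ln(2mKT)$, and let $1\le b\le KT$ be an integer. In a suitable dimension, for every algorithm there is an instance satisfying Assumptions 1–3 and $f(0)-f^*\le\Delta$ on which*

$$
\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\ge c\min\left\{\frac{L\Delta b}{KT},\ \frac{\mathcal R(m,b)}{\ln^2(2mKT)}\right\}.
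$$

**Remark 2.** In the strongly convex case, $\|\nabla f\|\le CG$, so we may take $\Delta\le CG^2/\mu$. Also $\mathcal R(m,KT)\ge G^2/(mKT)$. Hence, for fixed $\kappa$ and $T\ge C\kappa\ln(2mKT)$, Theorems 1 and 3 match within a factor $O(\ln^{1-2\theta}(2m))$.

In regime III, the optimal number of rounds for error $\epsilon$ is therefore $\Lambda/(Km^\theta\sqrt{\mu\epsilon})$, up to logarithms. The speedup is linear in $K$ but scales only as $m^\theta$ in the number of clients.

**Remark 3.** In the nonconvex case, let $b_*$ be the least integer with $\mathcal R(m,b_*)\le L\Delta b_*/(KT)$. Suppose that $K<b_*\le KT$, so that the noise dominates the term $L\Delta/T$ but still permits progress. Apply Theorem 2 with $b=K\lceil b_*/K\rceil$ and Theorem 4 with $b=b_*-1$. Under the conditions of Theorem 4, the minimax rate is then $L\Delta b_*/(KT)$, within a factor $C\ln^2(2mKT)$. For $\Lambda=G$, this rate is of order

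$$
G\sqrt{\frac{L\Delta}{mKT}}+\left(\frac{GL\Delta}{m^\theta KT}\right)^{2/3}.
$$

## 5 Conclusions and future work

We determined, up to logarithms, the minimax rates of FL under client-specific power laws. The clipping rates are optimal while the power law remains unobserved, and they can be improved polynomially afterwards. The optimal rates are not functions of $mKT$ alone.

Several questions remain. Our model requires an exact power law beyond $\Lambda$, and approximate power laws may have different exponents. We have not optimized the dependence on $\kappa$ or studied the numerical evaluation of $\psi_N$. Finally, the instance in Theorem 4 lets the indices vary with $\mathbf x$ and makes only the average $f$ be $L$-smooth. We do not know whether the nonconvex rate improves when every $f_i$ is $L$-smooth, as assumed in [1]. Theorems 1–3 hold under either smoothness assumption.

## A Proofs for client-specific power laws

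Write $E=[\alpha,\beta]$, $|E|=\beta-\alpha$ and $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>\alpha/2\}$. The point $1$ lies in $\mathbb H\setminus E$ because $1<\alpha<2$.

### A.1 Extremal functions

**Lemma 1** (Conformal Map). *For each $N\ge1$ there is an analytic function $W$ on $\mathbb H\setminus E$ with $W(\bar z)=\overline{W(z)}$. It has continuous boundary values on $\partial\mathbb H$ and on each side of $E$, and it satisfies*

$$
1\le|W|\le C\sqrt N,\qquad |W|=1\text{ on }E,\qquad |W|\ge\sqrt N\text{ on }\partial\mathbb H,\qquad W(1)\asymp N^\theta .
$$

*Proof.* By the Schwarz–Christoffel formula [18, Ch. 6], $I$ maps the open first quadrant conformally onto a rectangle $(0,I(1))\times(0,V)$ and extends continuously to the boundary. It sends $[0,1]$, $[1,1/\nu]$, $[1/\nu,\infty]$ and the positive imaginary axis to the bottom, right, top and left sides, respectively.

The substitution $w=2z/\alpha-1$ maps the upper half of $\mathbb H$ to this quadrant, and maps $E$ to $[1,1/\nu]$. Define

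$$
\Phi(z)=\exp\big(\pi[I(1)-I(w)]/V\big),\qquad R=e^{\pi I(1)/V}.
$$

Then $1\le|\Phi|\le R$, with $|\Phi|=1$ on $E$ and $|\Phi|=R$ on $\partial\mathbb H$. Moreover, $\Phi(1)=R^{2\theta}$. Since $\Phi$ is real on $(\alpha/2,\alpha)\cup(\beta,\infty)$, Schwarz reflection extends it to $\mathbb H\setminus E$. Take $W=\Phi^\ell$, where $\ell$ is the least positive integer with $R^\ell\ge\sqrt N$. ∎

**Lemma 2** (One-Sample Estimator). *For each $N\ge1$ there is a function $\psi_N:(0,\infty)\to\mathbb R$ such that, if $s$ is exponential with rate $a\in E$, then*

$$
|\mathbb E\psi_N(s)-M_a|\le CN^{-\theta},\qquad \mathbb E\psi_N(s)^2\le CN^{1-2\theta}.
$$

*Proof.* The function $P=W+1/W$ has real boundary values on $E$, so by reflection it is analytic on all of $\mathbb H$. It satisfies $|P|\le C\sqrt N$ on $\mathbb H$, $|P|\le2$ on $E$, and $P(1)\ge cN^\theta$. The function

$$
\widehat\psi(z)=\frac{1-P(z)/P(1)}{z-1}
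$$

is analytic on $\mathbb H$ and obeys $|\widehat\psi(z)|\le CN^{1/2-\theta}/|z|$. This bound is immediate outside a fixed small disc around $1$, and it follows inside the disc from the maximum principle.

The squared $L^2$ norm of $\widehat\psi$ on every vertical line in $\mathbb H$ is thus at most $CN^{1-2\theta}$. The Paley–Wiener theorem [19, Thm. 19.2] gives a function $\psi_N$ with

$$
\widehat\psi(z)=\int_0^\infty\psi_N(s)e^{-zs}\,ds\quad(z\in\mathbb H),\qquad
\int_0^\infty|\psi_N(s)|^2e^{-\alpha s}\,ds\le CN^{1-2\theta}.
$$

It is real by conjugate symmetry. Now $\mathbb E\psi_N(s)=a\widehat\psi(a)=M_a(1-P(a)/P(1))$, which gives the first claim. The second follows from $ae^{-as}\le\beta e^{-\alpha s}$. ∎

**Lemma 3** (Hidden Perturbation). *There is a constant $N_0$ such that, for each $N\ge N_0$, some continuous $\zeta:E\to[-1,1]$ satisfies*

$$
\int_E\frac{\zeta(a)}{a-1}\,da\asymp N^{-\theta},\qquad
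\int_0^\infty\left|\int_E\zeta(a)\phi(a)e^{-as}\,da\right|^2e^{\alpha s}\,ds\le\frac CN .
$$

*The second bound holds for every $\phi$ that is analytic near $\overline{\mathbb H}$ and has $|\phi|\le1$ on $\overline{\mathbb H}$.*

*Proof.* Put $H(z)=z^{-2}/W(z)$ and $\zeta(a)=\operatorname{Im}H(a+i0)$. Then $|\zeta|\le1$, and $H$ jumps by $2i\zeta$ across $E$.

Let $h$ be either $1/(z-1)$ or $\phi(z)e^{-zs}$ with $s\ge0$. Apply the residue theorem to $Hh$ on $\mathbb H\setminus E$, truncated by a large circle. The contribution of the arc tends to zero because $|H(z)|\le|z|^{-2}$. This yields

$$
\int_E\zeta h\,da=\pi\operatorname{Res}_{z=1}(Hh)+\frac12\int_{\mathbb R}(Hh)(\alpha/2+iy)\,dy .
$$

On the line of integration, $|H(z)|\le N^{-1/2}|z|^{-2}$.

For $h=1/(z-1)$, the right side is $\pi/W(1)+O(N^{-1/2})$. This proves the first claim, since $\theta<1/2$. For $h=\phi e^{-zs}$, the right side is $\frac12e^{-\alpha s/2}\int (H\phi)(\alpha/2+iy)e^{-iys}\,dy$. Plancherel's theorem then gives the second claim. ∎

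### A.2 Proofs for FedCaR

**Lemma 4** (Rescaling Factor). *If $s_1,\dots,s_J$ are independent and exponential with rate $a\in E$, then (1) satisfies*

$$
|\mathbb E\Psi-M_a|\le Ce^{-cJ}N^{-\theta},\qquad
\mathbb E(\Psi-M_a)^2\le C\big(J^{-1}+e^{-cJ}N^{1-2\theta}\big).
$$

*Proof.* Let $J'=J-1$. For $1\le k\le r$, the moments of the gamma distribution give $\mathbb EU_k=a^{-k}$ and

$$
\mathbb EU_k^2=a^{-2k}\prod_{l=0}^{k-1}\Big(1+\frac{k}{J'+l}\Big)\le a^{-2k}e^{k^2/J'}.
$$

Our choice of $r$ ensures that $e^{k^2/J'}\le\alpha^k$. Hence $\mathbb EU_k^2\le\alpha^{-k}$, which also holds for $k=0$. Using $e^x-1\le xe^x$, we further get $\operatorname{Var}U_k\le\alpha^{-k}k^2/J'$.

Since $M_a=\sum_{k<r}a^{-k}+a^{-r}M_a$,

$$
\Psi-M_a=\sum_{1\le k<r}(U_k-a^{-k})+\big(U_r\psi_N(s_1)-a^{-r}M_a\big).
$$

The sum has mean zero. If it is nonempty, its $L^2$ norm is at most $\sum_k k\alpha^{-k/2}/\sqrt{J'}\le C/\sqrt J$.

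In the last term, $U_r$ is independent of $s_1$. By Lemma 2, this term has mean at most $C\alpha^{-r}N^{-\theta}$ in absolute value, and second moment at most $C\alpha^{-r}N^{1-2\theta}$. Finally, $\alpha^{-r}\le Ce^{-cJ}$. ∎

**Lemma 5** (Error of the Aggregated Gradient). *In a stage with $b$ samples per client, the error $e_t=\frac1m\sum_ih_i-\nabla f(\mathbf x_t)$ satisfies $\mathbb E[\|e_t\|^2\mid\mathbf x_t]\le C\mathcal R(m,b)$.*

*Proof.* Condition on $\mathbf x_t$. Integrating Definition 1(a) gives, for every $\lambda>0$,

$$
\mathbb E(\|g\|-\lambda)_+\le\frac{G^\alpha\lambda^{1-\alpha}}{\alpha-1},\qquad
\mathbb E\min\{\|g\|,\lambda\}^2\le\frac{2G^\alpha\lambda^{2-\alpha}}{2-\alpha}. \tag{2}
$$

If $m\rho\le1$, take $\lambda=G(mb)^{1/\alpha}$. By (2), the squared bias and the variance are both at most $CG^2(mb)^{2/\alpha-2}$.

Now suppose that $m\rho>1$. Let $h_i^\circ$ be $h_i$ with $\Psi$ replaced by the client's true $M_a$. By Definition 1(b), $h_i^\circ$ averages $b$ independent unbiased estimates of $\nabla f_i(\mathbf x_t)$. By (2), its variance is at most $C\Lambda^2\rho/b^2$. Also,

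$$
h_i-h_i^\circ=\frac\Lambda b(\Psi-M_a)\sum_{\|g_k\|>\Lambda}\frac{g_k}{\|g_k\|}.
$$

Condition on which draws exceed $\Lambda$ and on their directions. The $s_k$ are then independent exponentials with rate $a$, and the last sum has norm at most $J$. Since $\mathbb EJ\le\rho$, we have $\mathbb E[J^2e^{-cJ}]\le C\,\mathbb P(J\ge1)\le C\bar\rho$. Lemma 4 therefore gives

$$
\|\mathbb Eh_i-\nabla f_i\|\le C\frac\Lambda b\bar\rho N^{-\theta},\qquad
\mathbb E\|h_i-\nabla f_i\|^2\le C\frac{\Lambda^2}{b^2}\big(\rho+\bar\rho N^{1-2\theta}\big).
$$

The clients are independent and $N=m\bar\rho$, so

$$
\mathbb E\|e_t\|^2\le C\frac{\Lambda^2}{b^2}\Big(\frac\rho m+\bar\rho^{\,2}(m\bar\rho)^{-2\theta}\Big)\le C\mathcal R(m,b).\qquad∎
$$

*Proof of Remark 1.* Compute $\Psi$ from all $J$ pooled exceedances, with $N=1$. Lemma 4 gives $\mathbb E[J^2(\Psi-M_a)^2]\le C\,\mathbb EJ\le Cm\rho$. The aggregate therefore differs from $\frac1m\sum_ih_i^\circ$ by at most $C\Lambda^2\rho/(mb^2)$ in mean square. The variance of $\frac1m\sum_ih_i^\circ$ obeys the same bound. ∎

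*Proof of Theorem 1.* The point $\mathbf x_{t+1}$ minimizes $\langle\nabla f(\mathbf x_t)+e_t,\mathbf y-\mathbf x_t\rangle+L\|\mathbf y-\mathbf x_t\|^2$ over $\mathbf y\in\mathcal X$. Smoothness and two applications of Young's inequality give, for every $\mathbf y\in\mathcal X$,

$$
\begin{aligned}
f(\mathbf x_{t+1})
&\le f(\mathbf x_t)+\langle\nabla f(\mathbf x_t)+e_t,\mathbf y-\mathbf x_t\rangle+L\|\mathbf y-\mathbf x_t\|^2+\frac{\|e_t\|^2}{2L}\\
&\le f(\mathbf x_t)+\langle\nabla f(\mathbf x_t),\mathbf y-\mathbf x_t\rangle+\frac{3L}2\|\mathbf y-\mathbf x_t\|^2+\frac{\|e_t\|^2}{L}.
\end{aligned}\tag{3}
$$

Take $\mathbf y=\mathbf x_t+(\mathbf x^*-\mathbf x_t)/(3\kappa)$, where $\mathbf x^*$ is the minimizer. Strong convexity yields

$$
f(\mathbf x_{t+1})-f^*\le q^3\big(f(\mathbf x_t)-f^*\big)+\|e_t\|^2/L .
$$

The schedule is feasible because $\sum_tT_t\le T/2+S\le T$. Since $b^2\mathcal R(m,b)$ is nondecreasing,

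$$
\mathcal R(m,KT_t)\le4(1-q)^{-2}q^{-2(S-t)}\mathcal R(m,KT).
$$

Unrolling the recursion and applying Lemma 5 bounds the expected error by $q^{3S}\Delta+C\mathcal R(m,KT)/(L(1-q)^3)$. The claim follows from $1-q\ge1/(9\kappa)$. ∎

*Proof of Theorem 2.* Taking $\mathbf y=\mathbf x_t-\nabla f(\mathbf x_t)/(3L)$ in (3) gives

$$
\|\nabla f(\mathbf x_t)\|^2\le6L\big(f(\mathbf x_t)-f(\mathbf x_{t+1})\big)+6\|e_t\|^2.
$$

Average over $t$, and use Lemma 5 and $S\ge KT/(2b)$. ∎

### A.3 Proofs of the lower bounds

Write $\mathrm{TV}$ for total variation distance and $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ for squared Hellinger distance. Recall that $\mathrm{TV}\le\mathsf H$ and that $\mathsf H^2$ is subadditive over products [15, Sec. 2.4].

**Lemma 6** (Indistinguishable Client Populations). *For all integers $m,b\ge1$ there are a number $\delta\in(0,G]$ with*

$$
\delta^2\ge c\,\mathcal R(m,b)\,(1+\bar\rho\ln m)^{-(1-2\theta)}
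$$

*and a random $m$-tuple of admissible laws on $\mathbb R$ with the following properties.*

*(i) The average of their means lies in $[0.99\delta,\delta]$.*

*(ii) If the array $\mathbf Y$ consists of $b$ conditionally independent draws from each law, then $\mathrm{TV}(\mathbf Y,-\mathbf Y)\le0.01$.*

*Proof.* We use two large constants, choosing first $C_1$ and then $C_0$.

**Case 1: regime I, regime IV, or $m\le C_0$.** Put

$$
p_0=\max\{p,1/(mb)\},\qquad \lambda=Gp_0^{-1/\alpha}\le\Lambda,\qquad \varepsilon=\frac1{200\sqrt{mbp_0}}.
$$

Give every client the law with masses $p_0(1\pm\varepsilon)/2$ at $\pm\lambda$ and the remaining mass at $0$. This law is admissible. Its squared Hellinger distance from its reflection is at most $2p_0\varepsilon^2$, which gives (ii).

Its mean $\delta=\lambda p_0\varepsilon\le G$ satisfies $\delta^2\asymp\lambda^2p_0/(mb)$. This is of order $\mathcal R$ in regimes I and IV. In the other regimes it is at least $c\mathcal R/m^{1-2\theta}$, which suffices when $m\le C_0$.

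**Case 2: regime II or III, and $m>C_0$.** Here $m\bar\rho\ge1$ and $\mathcal R=(\Lambda\bar\rho/b)^2(m\bar\rho)^{-2\theta}$. Put

$$
\tau=2+\ln m,\qquad p_1=\frac{\bar\rho}{2b},\qquad p_2=\frac{p_1}{\sqrt{1+\bar\rho\tau}},\qquad \sigma=\frac{p_2^2}{p_1},\qquad N=C_1mb\sigma .
$$

Then $b\sigma\tau\le1$ and $C_1/6\le N\le C_1m$. Take $C_1\ge6N_0$, and let $\zeta$ be given by Lemma 3.

For $a\in E$ and $0<u\le p$, let $P_{a,u}$ be the following law. A draw equals $0$ with probability $1-u/a$. Otherwise it equals $\Lambda e^s$, where $s>0$ has sub-probability density $ue^{-as}$. This law is admissible and has mean $\Lambda u/(a-1)$.

Choose the clients' laws independently as follows.

- With probability $1/2$, use $P_{\alpha,p_1}$ multiplied by a uniform sign $\omega$.
- Otherwise, draw $a$ uniformly from $E$, and use $P_{a,p_2}$ multiplied by a sign $\omega$ with $\mathbb E[\omega\mid a]=\zeta(a)$.

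The sign is drawn once for each client.

*Separation.* The average of the means has expectation

$$
\delta_0=\frac{\Lambda p_2}{2|E|}\int_E\frac{\zeta(a)}{a-1}\,da\asymp\Lambda p_2N^{-\theta}
$$

and variance at most $C\Lambda^2p_1^2/m$. The ratio of this variance to $\delta_0^2$ is at most $C(1+\tau)(C_1m)^{2\theta}/m$. This tends to zero as $m\to\infty$, because $\theta<1/2$.

Set $\delta=1.005\delta_0$. For large $C_0$, Chebyshev's inequality shows that (i) holds with probability at least $1-1/400$. Since $\Lambda p_2\le\Lambda p\le G$, a large $C_1$ ensures that $\delta\le G$. Substituting the values of $p_2$ and $N$ gives the claimed lower bound on $\delta^2$.

*Indistinguishability.* Consider one client's $b$ draws. The outcome with no nonzero draw is unchanged by reflection. Any other outcome consists of $J\ge1$ positions, a common sign $\omega$, and values $s_1,\dots,s_J$, whose sum we denote by $s$. Its densities before and after reflection are

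$$
\mathsf p_\pm=\frac{p_1^J}{4}\Big(1-\frac{p_1}\alpha\Big)^{b-J}e^{-\alpha s}
+\frac{p_2^J}{4|E|}\int_E\big(1\pm\omega\zeta(a)\big)\Big(1-\frac{p_2}a\Big)^{b-J}e^{-as}\,da .
$$

Since $bp_1\le1/2$, we have $\mathsf p_\pm\ge p_1^Je^{-\alpha s}/8$. Also $|\mathsf p_+-\mathsf p_-|\le Cp_2^J|Q_J(s)|$, where

$$
Q_J(s)=\int_E\zeta(a)(1-p_2/a)^{b-J}e^{-as}\,da .
$$

Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$, we find that one client contributes

$$
\mathsf H^2\le C\sum_{J=1}^b\binom bJ\sigma^J\int_0^\infty Q_J(s)^2e^{\alpha s}\frac{s^{J-1}}{(J-1)!}\,ds .
$$

On $\overline{\mathbb H}$ we have $|1-p_2/z|\le1$, because $\operatorname{Re}z\ge p_2/2$. Lemma 3 therefore gives $\int Q_J^2e^{\alpha s}ds\le C/N$, uniformly in $J$. We also have the elementary bounds

$$
|Q_J(s)|\le|E|e^{-\alpha s},\qquad \frac{s^{J-1}}{(J-1)!}\le\tau^{J-1}e^{s/\tau}.
$$

Split the integral at $s=4\tau$. The first part is at most $C\tau^{J-1}/N$. Since $\alpha-1/\tau\ge1/2$, the second is at most $C\tau^{J-1}\int_{4\tau}^\infty e^{-s/2}ds\le C\tau^{J-1}/m^2$. Moreover,

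$$
\sum_{J\ge1}\binom bJ\sigma^J\tau^{J-1}\le\frac{e^{b\sigma\tau}-1}{\tau}\le2b\sigma .
$$

Hence $m\mathsf H^2\le C/C_1+C/m$, with $C$ independent of $C_0$ and $C_1$. For large $C_1$ and $C_0$, this gives $\mathrm{TV}(\mathbf Y,-\mathbf Y)\le1/200$.

Finally, condition the tuple on (i). This moves each of the laws of $\mathbf Y$ and $-\mathbf Y$ by at most $1/400$ in total variation, so (ii) holds. ∎

Both remaining proofs use the following fact. Let $Y$ be an admissible scalar, and let $\|v\|\le1$ and $\|v'\|\le G$. Then the vector that equals $v'$ or $Yv$ according to an independent fair coin is admissible. Part (a) is immediate. Part (b) holds because a Pareto variable conditioned to exceed a higher level is again Pareto with the same index.

*Proof of Theorem 3.* Let $\mathcal X=[-G/(2\mu),G/(2\mu)]$. Draw a tuple from Lemma 6 with $b=KT$, and draw an independent uniform sign $\omega$. According to a fair coin, the sample loss of client $i$ is either $\mu x^2$ or $\omega Yx$, where $Y$ has the $i$-th law. By the fact above, its gradient is admissible.

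The objective is $f(x)=\frac\mu2x^2+\frac12\omega\bar c\,x$ with $\bar c\in[0.99\delta,\delta]$. Its minimizer $-\omega\bar c/(2\mu)$ lies in $\mathcal X$.

The output is a function of $\omega\mathbf Y$ and independent randomness. By Lemma 6(ii), $\omega\hat x\ge0$ with probability at least $0.49$. On this event, $f(\hat x)-f^*\ge\bar c^{\,2}/(8\mu)$. The claimed bound thus holds on average over instances, and hence for one of them. ∎

*Proof of Theorem 4.* Let $n=KT$, $D=\lfloor n/b\rfloor+1$ and $B=\lceil C_2\ln(2mn)\rceil$, where $C_2$ is a large constant. The hypothesis on $m$ ensures that $m\ge B$. Form $B$ groups of $m'=\lfloor m/B\rfloor$ clients. Give the remaining clients the zero loss, which multiplies the objective below by a factor in $[1/2,1]$.

**Step 1: The objective.** Apply Lemma 6 to $(m',b)$. Independently for each block $j\le D$ and each group $k\le B$, draw a tuple of laws and a uniform sign $\omega_{jk}$. Multiply the laws by this sign and assign them to the clients of group $k$.

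Let $Y_{ij}$ denote a fresh draw from client $i$'s law for block $j$. Let $c_{jk}$ be the average of the means of $Y_{ij}/\delta$ over group $k$, so that $\omega_{jk}c_{jk}\in[0.99,1]$.

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For $\mathbf x\in\mathbb R^{D\times B}$, set $y_0=1$ and

$$
y_j=\frac1B\sum_{k}c_{jk}\tanh x_{jk},\qquad
F(\mathbf x)=-B\sum_{j=1}^D\Gamma(y_{j-1})(1+y_j)+\frac14\sum_{j,k}\ln\cosh x_{jk}.
$$

Then $F(0)-\inf F\le2BD$, and all partial derivatives of $F$ are bounded by $C$.

The map $\mathbf x\mapsto y$ is $B^{-1/2}$-Lipschitz. The Hessian in $y$ of $\sum_j\Gamma(y_{j-1})(1+y_j)$ is tridiagonal with bounded entries. The remaining terms of $\nabla^2F$ form a bounded diagonal matrix. Hence $F$ is $C_3$-smooth for a constant $C_3$.

We claim that

$$
y_D<1/2\quad\Longrightarrow\quad\|\nabla F(\mathbf x)\|^2\ge B/200. \tag{4}
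$$

Let $j$ be the first index with $y_j<1/2$, and put $t_k=\omega_{jk}\tanh x_{jk}$. The average of the $t_k$ is below $0.51$, so at least $B/8$ of them are at most $3/4$. We have $\Gamma(y_{j-1})=1$, $\Gamma'\ge0$ and $1+y_l\ge0$ for every $l$. For each such $k$, it follows that

$$
-\omega_{jk}\,\partial_{jk}F\ge0.99(1-t_k^2)-t_k/4\ge1/5 .
$$

This proves (4).

**Step 2: The sample losses.** Define the nonnegative $C^1$ functions

$$
\chi_j=\Gamma(y_{j-1})\bigg[1-\Gamma\bigg(4\Big(\sum_{l\ge j}(y_l-\tfrac18)_+^2\Big)^{1/2}\bigg)\bigg].
$$

They satisfy $\chi_j\le1$ and $\|\nabla\chi_j\|\le C/\sqrt B$. If $\chi_j>0$, then $y_{j-1}>1/4$ and $y_l<1/4$ for all $l\ge j$. Thus at most one $\chi_j$ is positive at any point, and the others have zero gradient there.

According to a fair coin, client $i$ in group $k$ has one of the two sample losses

$$
2F+2B\sum_j\chi_jy_j,\qquad -\frac{2B}{\delta}\sum_jY_{ij}\,\chi_j\tanh x_{jk}. \tag{5}
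$$

The expected losses average to $F$ over the grouped clients. At a given point, the first loss has gradient norm at most $C\sqrt{BD}$. The gradient of the second is a single $Y_{ij}$ times a fixed vector of norm at most $CB/\delta$.

**Step 3: Each block takes $b$ local steps.** Call a point *$j$-blind* if $y_l<1/8$ for all $l\ge j$. Near such a point, $\chi_j=\Gamma(y_{j-1})$ and $\chi_l=0$ for $l>j$. The terms containing $y_j$ therefore cancel in the first loss of (5). Both losses are locally unchanged if we replace $y_j,\dots,y_D$ by the zero function.

Divide the local steps into consecutive periods of length $b$. Treat the output as a query at step $n+1$, which lies in period $D$. Consider a surrogate run, with the same randomness, that makes the above replacement throughout period $j$.

In the surrogate run, all queries of period $j$ are determined by a $\sigma$-field $\mathcal F_j$. It is generated by the algorithm's randomness, the coins, all variables of blocks $1,\dots,j-1$, and the $b$ draws of $Y_{ij}$ per client in period $j$.

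Fix $l\ge j$. Given $\mathcal F_j$, the signs $\omega_{l1},\dots,\omega_{lB}$ are independent. Denote their conditional means by $\pi_k$. If $l>j$, then $\pi_k=0$. If $l=j$, the $\pi_k$ are independent across groups, and $\mathbb E|\pi_k|$ equals the total variation distance in Lemma 6(ii), which is at most $0.01$.

For any surrogate query $\mathbf x$ in period $j$,

$$
y_l\le0.01+\frac1B\sum_k|\pi_k|+\frac1B\sum_k(\omega_{lk}-\pi_k)\tanh x_{lk}.
$$

By Hoeffding's inequality, applied conditionally on $\mathcal F_j$ for the last sum, each of the two averages exceeds $0.05$ with probability at most $e^{-cB}$. Otherwise $y_l\le0.11<1/8$.

There are at most $(mn+1)D$ pairs of a query and a block. For large $C_2$, with probability at least $1/2$, every surrogate query in every period $j$ is therefore $j$-blind. On this event, the true and surrogate runs coincide by induction on the steps, and the output has $y_D<1/8$. By (4),

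$$
\mathbb E\|\nabla F(\hat{\mathbf x})\|^2\ge B/400 .
$$

**Step 4: Scaling.** Replace every loss $\phi(\mathbf x)$ by $\frac{C_3\epsilon^2}{L}\phi\big(\frac{L\mathbf x}{C_3\epsilon}\big)$, where

$$
\epsilon^2=c\min\left\{\frac{\delta^2}{B^2},\ \frac{L\Delta}{BD}\right\}.
$$

This multiplies gradients by $\epsilon$ and makes the objective $L$-smooth. For small $c$, the initial gap is at most $\Delta$, and the first gradient in (5) has norm at most $\sqrt{L\Delta}\le G$. The second gradient is $Y_{ij}v$ with $\|v\|\le1$. Assumptions 1–3 therefore hold.

Averaged over the random instance,

$$
\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\ge c\,\epsilon^2B\ge c\min\{\delta^2/B,\ L\Delta/D\}.
$$

Finally, $D\le2n/b$ and $\delta^2\ge c\,\mathcal R(m',b)/B\ge c\,\mathcal R(m,b)/B$. The claimed bound holds on average, and hence for some fixed instance. ∎
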